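# Sharp Rotor-Number and Lift Bounds for Hovering Multirotors Subject to $k$ Rotor Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many rotors and how much lift a multirotor needs in order to keep hovering after any $k$ rotors fail. The vehicle is a rigid body with $n$ body-fixed unidirectional rotors of equal maximum lift and arbitrary position, tilt and spin. Hover must be stabilizable by locally Lipschitz time-invariant feedback. It is proved that such a vehicle exists if and only if $n\ge 2k+4$ and $n-2k$ rotors can lift more than its weight. For even $n$, both bounds are reached by an explicit family of planar rings. If $n\ge6$ and each rotor can lift half the weight, these rings are also the most reliable of all $n$-rotor vehicles. For $n=2k+4\ge6$, the layout with the largest roll–pitch margin among those with parallel rotors and equal arms is found in closed form for every feasible lift. For parallel rotors, one smooth controller recovers hover locally without fault diagnosis.

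## Nomenclature

| | |
|---|---|
| $p,v,R,\omega$ | position, velocity, attitude and body angular velocity |
| $m_a,J,W$ | mass, inertia matrix and weight $m_ag$ |
| $n,k$ | number of rotors and number of failures to be tolerated |
| $f_i,K$ | lift of the $i$-th rotor and maximum lift of each rotor |
| $r_i,a_i,\sigma_i$ | position, unit axis and spin sign of the $i$-th rotor |
| $\tau_i$ | torque of the $i$-th rotor per unit lift |
| $k_\mu$ | reactive torque per unit lift |
| $d$ | arm length of a ring |
| $u(\varphi)$ | the unit vector $(\cos\varphi,\sin\varphi)$ |

## I. Introduction

A multirotor that flies over people should survive the loss of some of its rotors. Spare rotors alone do not ensure this, because a rotor pushes in one direction only and its lift is bounded. Du, Quan and Cai [1] proved that the linear hover model of the standard PNPNPN hexacopter is uncontrollable after one failure. They also proved that, with yaw abandoned and pseudo-inverse allocation, the other states are controllable exactly when $K>\frac5{18}W$.

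A given vehicle can be tested through its attainable control set [2], [3], and several better vehicles are known. Giribet *et al.* [4] obtained tolerance to one failure by tilting the rotors. Michieletto *et al.* [5] showed that six rotors are necessary for this, and that turning the two rotor triangles of the hexacopter against each other is sufficient. That family has been flown in [6], [7], and layouts have been optimized numerically in [8]. However, these works treat one failure or a chosen family of airframes. They do not say what the best possible vehicle achieves under $k$ failures. This is the first motivation of the present paper.

The second motivation is lift. On a symmetric airframe, one usually answers a failure by switching off the opposite rotor, so each failure costs two rotors. An asymmetric or tilted layout might be expected to cost less. It is also unclear whether a vehicle with the fewest possible rotors must pay more.

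In this paper it is shown that no layout pays less in the worst case, and that vehicles with the fewest rotors can pay arbitrarily little more. The contributions are:

1. the exact condition on rotor number and lift for tolerating $k$ failures, together with its counterpart for the degraded model of [1] (Theorem 1);
2. the least possible probability of losing hover for even $n\ge6$, which is attained when $K\ge W/2$ (Theorem 2);
3. the largest post-failure roll–pitch margin of equal-arm, parallel-rotor vehicles, for $n=2k+4$ at every feasible lift and for all larger even $n$ when $K\ge W/2$ (Theorem 3);
4. a local controller for parallel-rotor vehicles that needs no fault diagnosis (Theorem 4).

The counting argument behind $n\ge2k+4$ is classical in the theory of positive spanning sets [9], [10]. Theorem 2 rests on the upper bound theorem [11], whose connection with point sets surrounding the origin appears in [12]. For $n=6$, our rings are the family of [5]. To our knowledge, the universal lift bound, its sharpness at the least rotor number, and the optimal layouts are new.

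## II. Problem Formulation

### A. Multirotor Model

With $e_3$ pointing upward, the vehicle obeys

$$
\dot p=v,\quad m_a\dot v=R\sum_i f_ia_i-We_3,\quad \dot R=R[\omega]_\times,\quad J\dot\omega=J\omega\times\omega+\sum_i f_i\tau_i, \tag{1}
$$

where

$$
\tau_i=r_i\times a_i+\sigma_ik_\mu a_i,\qquad \sigma_i=\pm1,\quad k_\mu>0 .
$$

Rotors with $\sigma_i=1$ form the P group, and the others form the N group. The designer chooses $r_i$, $a_i$ and $\sigma_i$.

A vehicle is *flat* if $a_i=e_3$ for all $i$. Then $\tau_i=(b_i,\sigma_ik_\mu)$, where $b_i\in\mathbb R^2$ is the horizontal position of the rotor turned through a right angle. We describe flat layouts by the $b_i$. A *ring* is a flat vehicle with $|b_i|=d$ for all $i$. Rotors may be mounted at different heights, so coaxial pairs are allowed.

### B. Control Constraint

If the rotors in a set $S$ have failed, the lifts are restricted to

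$$
\mathcal F_S=\{f\in[0,K]^n:\ f_i=0\ \text{for } i\in S\}.
$$

A lift vector is *balanced* if $\sum_i f_i\tau_i=0$.

### C. Objective

A vehicle *survives* $S$ if some locally Lipschitz time-invariant state feedback with values in $\mathcal F_S$ gives (1) a locally asymptotically stable equilibrium. The feedback may be static or have a finite-dimensional state, and it may be designed with knowledge of $S$. A vehicle is *$k$-tolerant* if it survives every $S$ with $|S|\le k$.

The first objective is to decide when a $k$-tolerant vehicle exists. The second is to find the best ones.

**Remark 1.** As in [1], rotor dynamics and aerodynamic interference are neglected. The definition concerns hover at rest. Spinning flight [14], open-loop maneuvers, and time-varying or discontinuous feedback are outside the scope of the bounds below.

## III. Limits of Tolerance to $k$ Rotor Failures

### A. Preliminaries

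Finitely many vectors *positively span* $\mathbb R^\nu$ if every vector is a nonnegative combination of them. This holds if and only if they lie in no closed half-space bounded by a hyperplane through the origin. It also holds if and only if they span $\mathbb R^\nu$ and have a linear dependence with all coefficients positive.

The next criterion is close to the static hover conditions of [5].

**Lemma 1.** A vehicle survives $S$ if and only if

- (c1) the vectors $\tau_i$, $i\notin S$, positively span $\mathbb R^3$;
- (c2) some balanced $f\in\mathcal F_S$ satisfies $|\sum_i f_ia_i|>W$.

*Proof.* See Appendix A. $\square$

For a flat vehicle, (c1) and (c2) say that $G=(W,0,0,0)$ is interior to the attainable set of total thrust and torque. By [2], this is controllability of the linear hover model.

In the same way, by [1, Theorem 4], the degraded linear model without yaw is controllable under unrestricted allocation exactly when (c1) and (c2) hold with $b_i\in\mathbb R^2$ in place of $\tau_i$. A flat vehicle with this property for all $|S|\le k$ is called *$k$-tolerant without yaw*.

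The following lemma gives the necessary conditions in both cases.

**Lemma 2.** Let $\tau_1,\dots,\tau_n\in\mathbb R^\nu$, $\nu\ge1$. Suppose that for every $|S|\le k$ the remaining vectors positively span $\mathbb R^\nu$ and some balanced $f\in\mathcal F_S$ has $\sum_i f_i>W$. Then

$$
n\ge2k+\nu+1\qquad\text{and}\qquad(n-2k)K>W .
$$

*Proof.* Each open half-space bounded by a hyperplane through the origin contains at least $k+1$ of the vectors, since otherwise all those in it could be deleted. A hyperplane through $\nu-1$ of the vectors therefore gives $n\ge2(k+1)+\nu-1$.

The second inequality is clear for $k=0$. Let $k\ge1$ and suppose that $(n-2k)K\le W$. Fix $y\ne0$ and order the numbers $t_i=y^T\tau_i$ so that $t_1\ge\dots\ge t_n$. Then $t_k>0>t_{n-k+1}$. Put

$$
A=\sum_{i\le k}t_i,\qquad B=-\sum_{i>n-k}t_i,\qquad t_\Sigma=\sum_it_i .
$$

If $w\in[0,1]^n$ and $\sum_i w_i<k$, then

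$$
\sum_iw_it_i\le\sum_i\max(t_i-t_k,0)+t_k\sum_iw_i<A .
$$

The same argument applied to $-t_i$ gives

$$
-B<\sum_iw_it_i<A. \tag{2}
$$

For $|S|=k$, take the balanced $f$ of the hypothesis. Set $w_i=1-f_i/K$ for $i\notin S$ and $w_i=0$ for $i\in S$. Then

$$
\sum_iw_i<n-k-W/K\le k,\qquad \sum_iw_it_i=\sum_{i\notin S}t_i .
$$

If $S$ consists of the first $k$ indices, (2) yields $t_\Sigma-A>-B$. If $S$ consists of the last $k$ indices, it yields $t_\Sigma+B<A$. These two inequalities contradict each other. $\square$

### B. Twisted Rings

Let $n=2m\ge4$, $\alpha=\pi/m$ and $0<\delta\le\alpha/2$. The *twisted ring* with twist $\delta$ consists of $m$ pairs $(P_j,N_j)$, $j=0,\dots,m-1$, with

$$
b(P_j)=d\,u(2j\alpha+\delta),\qquad b(N_j)=-d\,u(2j\alpha-\delta). \tag{3}
$$

For $n=6$, the limit $\delta=0$ is the PNPNPN hexacopter and $\delta=\alpha/2$ is the coaxial Y layout.

**Lemma 3.** If $l\ge2$ pairs of a twisted ring are intact, then (c1) holds, and there is an admissible balanced $f$ with

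$$
\sum_if_i=\frac{2lK}{1+\tan\delta\cot\alpha}. \tag{4}
$$

*Proof.* Take two intact pairs $j,j'$. After rotating the axes and exchanging the pairs if necessary, their angles $2j\alpha$ and $2j'\alpha$ become $-\varphi$ and $\varphi$, with $\alpha\le\varphi\le\pi/2$. Give $P_j,P_{j'},N_j,N_{j'}$ the lifts

$$
c(1-x_1),\quad c(1+x_1),\quad c(1+x_2),\quad c(1-x_2),\qquad c>0. \tag{5}
$$

The total lift is $4c$ and the yaw torque is zero. Put $u_\pm=u(\pi/2\pm\delta)$. The roll–pitch torque is

$$
2cd\big[\cos\varphi\,(u(\delta)-u(-\delta))+\sin\varphi\,(x_1u_++x_2u_-)\big].
$$

Since $u(\delta)-u(-\delta)=\tan\delta\,(u_++u_-)$, this equals

$$
2cd\sin\varphi\,\big[(x_1+\zeta)u_++(x_2+\zeta)u_-\big],\qquad \zeta=\tan\delta\cot\varphi. \tag{6}
$$

Here $0\le\zeta\le\zeta_0:=\tan\delta\cot\alpha<1$. So $x_1=x_2=-\zeta$ gives four positive balanced lifts, each at most $c(1+\zeta_0)$. The vectors $u_\pm$ are independent and $k_\mu\ne0$, so the four torques span $\mathbb R^3$. This proves (c1).

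Now add these balanced vectors over all $\binom l2$ choices of two intact pairs, with $c=K/((l-1)(1+\zeta_0))$. Each rotor of an intact pair occurs $l-1$ times, so its lift is at most $K$. The total is (4). $\square$

### C. The Exact Condition

**Theorem 1.** Fix $k\ge0$ and the physical parameters $m_a,J,k_\mu,K$.

(i) A $k$-tolerant vehicle with $n$ rotors exists if and only if

$$
n\ge2k+4\qquad\text{and}\qquad K>\frac{W}{n-2k}. \tag{7}
$$

If $n$ is even and (7) holds, every twisted ring with

$$
\tan\delta\cot\alpha<\frac{(n-2k)K}{W}-1 \tag{8}
$$

is $k$-tolerant, whatever its arm length.

(ii) A flat vehicle with $n$ rotors that is $k$-tolerant without yaw exists if and only if $n\ge2k+3$ and $K>W/(n-2k)$.

*Proof.* Since $\sum_i f_i\ge|\sum_i f_ia_i|$, necessity follows from Lemmas 1 and 2, with $\nu=3$ in (i) and $\nu=2$ in (ii).

Let $n=2m$ satisfy (7). After at most $k$ failures, a twisted ring has at least $m-k\ge2$ intact pairs. Lemma 3 and (8) then give (c1) and (c2), and (8) holds for all small $\delta$. Dropping the yaw coordinate proves (ii) for even $n$. Odd $n$ is treated in Appendix B. $\square$

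**Remark 2.** For odd $n$, the vehicle constructed for (i) has slightly tilted rotors and may need long arms. The tilt cannot always be avoided. In a flat vehicle each spin group carries $W/2$, so $k$ failures in the smaller group force $(n-1-2k)K>W$.

**Remark 3.** The two bounds of Lemma 2 need not be sharp together in higher dimension. Let $k=1$ and let $C$ be the convex hull of the $\tau_i$. Suppose every single failure leaves a balanced total lift of at least $(n-2-\epsilon)K$. The weights $w_i$ in the proof of Lemma 2 then give $\sum_i\tau_i-C\subseteq(1+\epsilon)C$.

If such configurations exist for every $\epsilon>0$, normalize each $C$ affinely to lie between two fixed balls and pass to a limit. The limit is a $\nu$-polytope with at most $n$ vertices that contains a translate of its reflection. It is therefore centrally symmetric, so $n\ge2\nu$. At the least number $n=\nu+3$, this forces $\nu\le3$.

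## IV. Optimal Layouts

### A. Reliability

A set of working rotors is called *fatal* if the vehicle does not survive the failure of all the others.

**Theorem 2.** Let $n=2m\ge6$. For each $1\le s\le n$, every vehicle with $n$ rotors has at least

$$
2\binom ms+m^2\binom{m-1}{s-2} \tag{9}
$$

fatal sets of size $s$. Hence, if rotors fail independently with probability $q$, the probability of not surviving is at least

$$
m^2(1-q)^2q^{m-1}+2q^m-q^{2m}. \tag{10}
$$

If $K\ge W/2$, every twisted ring attains (9) for all $s$ and (10) for all $q$.

*Proof.* The sets that are not fatal correspond to faces of a polytope, and twisted rings give polytopes with the most faces. See Appendix C for details. $\square$

### B. Roll–Pitch Margin

We use the measure of control authority introduced in [3]. For a $k$-tolerant flat vehicle, let $\rho$ be the largest number with the following property. After any failure of at most $k$ rotors, every roll–pitch torque of norm at most $\rho$ can be produced with total lift $W$ and zero yaw torque.

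**Theorem 3.** Let $k\ge1$, let $n\ge2k+4$ be even, and put $\alpha=2\pi/n$. Consider all $k$-tolerant rings with $n$ rotors and arm length $d$.

(i) Let $n=2k+4$ and $K>W/4$, and put $\gamma=\min\{1,\,4K/W-1\}$. Then

$$
\max\rho=\frac{Wd}{2}\Big(\sqrt{\cos^2\alpha+\gamma^2\sin^2\alpha}-\cos\alpha\Big). \tag{11}
$$

Up to rotation and reflection, the only optimal horizontal layout is the twisted ring with

$$
\tan2\delta=\gamma\tan\alpha. \tag{12}
$$

(ii) Let $K\ge W/2$. Then

$$
\max\rho=Wd\cos^2\frac{(k+1)\pi}{n}. \tag{13}
$$

For even $k$, the maximum is attained by the regular $n$-gon with alternating spins. For odd $k$, it is attained by the regular $(n/2)$-gon of coaxial counter-rotating pairs.

*Proof.* See Appendix D. $\square$

**Remark 4.** Part (ii) places the negative result of [1] in a general pattern. With ample lift, the standard alternating layout is optimal against an even number of failures, as for the octocopter with $k=2$. Against an odd number, the coaxial layout is optimal, as for the hexacopter with $k=1$.

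## V. Control Without Fault Diagnosis

The necessary conditions above allow the controller to know which rotors have failed. This section shows that flat vehicles do not need that knowledge.

Let rotor $i$ deliver the lift $\eta_if_i$, where $\eta_i\in[0,1]$ is constant and unknown. With $h_i=(1,\tau_i)\in\mathbb R^4$, the total thrust and torque are $F=\sum_i\eta_if_ih_i$. Let $Z_\eta$ be the set of values of $F$ for $f\in[0,K]^n$.

Let $x\in\mathbb R^{12}$ be local coordinates centered at hover. The linearization with input $F$ is controllable, as in Appendix A. Choose an affine feedback $F_c(x)$ with $F_c(0)=G$ that makes it asymptotically stable. The momentum $\Pi(x)=(m_ae_3^TR^Tv,\ J\omega)$ satisfies $\dot\Pi=F+\Delta(x)$, where

$$
\Delta(x)=\big(-We_3^TR^Te_3-m_ae_3^T(\omega\times R^Tv),\ \ J\omega\times\omega\big).
$$

The proposed controller, with state $z\in\mathbb R^4$, is

$$
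\dot z=F_c(x)+\Delta(x),\qquad \lambda=\frac{z-\Pi(x)}{\epsilon},\qquad f_i=\frac{K}{1+\exp(-h_i^T\lambda)}. \tag{14}
$$

It combines the ideas of a momentum observer [16] and dynamic allocation [17]. Diagnosis-free control of quadcopters is developed in [15].

**Theorem 4.** Let the vehicle be flat, and let $E\subseteq[0,1]^n$ be a compact set such that $G\in\operatorname{int}Z_\eta$ for all $\eta\in E$. There is a neighborhood $X$ of hover with the following property. For every bounded $\mathcal L\subset\mathbb R^4$ and all sufficiently small $\epsilon>0$, the controller (14) gives $x(t)\to0$ exponentially whenever $\eta\in E$, $x(0)\in X$ and $\lambda(0)\in\mathcal L$. The closed-loop equilibrium is locally exponentially stable.

For a $k$-tolerant flat vehicle, one may take $E=\{\eta\in[0,1]^n:\sum_i(1-\eta_i)\le k\}$.

*Proof.* See Appendix E. $\square$

**Remark 5.** The equilibrium values of $\lambda$ for $\eta\in E$ form a compact set. If $\mathcal L$ contains a neighborhood of this set, Theorem 4 covers failures that occur suddenly during hover.

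## VI. Numerical Examples

The numbers in this section are evaluations of the formulas above. Table I lists the limits for vehicles with the fewest rotors.

**Table I. Limits for $n=2k+4$**

| $k$ | $n$ | $nK/W$ must exceed | Bound (10) at $q=0.01$ | Best ring $\rho/(Wd)$, $K\ge W/2$ |
|---|---|---|---|---|
| 1 | 6 | 1.5 | $8.8\times10^{-4}$ | 0.250 |
| 2 | 8 | 2 | $1.6\times10^{-5}$ | 0.146 |
| 3 | 10 | 2.5 | $2.5\times10^{-7}$ | 0.095 |

The PNPNPN hexacopter survives no failure, so its probability of not surviving at $q=0.01$ is $5.9\times10^{-2}$.

By (8), turning its arms by $\delta=10^\circ$ makes it 1-tolerant, with yaw retained, whenever $K>0.2755\,W$. This is less than the $\frac5{18}W\approx0.2778\,W$ that the degraded strategy of [1] needs.

The prototype of [1] has $W=15.04$ N, $K=6.125$ N and $d=0.275$ m. Theorem 3 gives the optimal twist $\delta=23.7^\circ$ and the margin $\rho=0.495$ N·m. Rotor interference, which is measured in [7] and is absent from (1), favors smaller twists.

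## VII. Conclusions

In this paper, the design of multirotors with fixed unidirectional rotors of equal maximum lift is studied for hover under Lipschitz time-invariant feedback. Three conclusions are obtained:

1. Tolerance to $k$ failures is possible exactly when $n\ge2k+4$ and $(n-2k)K>W$. The degraded model without yaw has the same lift bound.
2. For even $n$, twisted rings reach these bounds. Under the conditions of Theorems 2 and 3(i), they also give the best reliability and the best ring margin.
3. Flat vehicles need no fault diagnosis to recover hover locally.

The optimal margin remains open for unequal arms, and for $n>2k+4$ with $K<W/2$.

## VIII. Appendix

Two elementary facts are used below.

- **(F1)** Under (c1), every balanced $f\in\mathcal F_S$ is a limit of balanced vectors whose working components all lie in $(0,K)$. To see this, take convex combinations of $f$ with a small positive dependence.
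- **(F2)** Under (c1), such an interior balanced vector persists, with a small change, when the $\tau_i$ are slightly perturbed. To see this, correct it with a right inverse of the torque matrix. In particular, (c1) persists.

### A. Proof of Lemma 1

*Necessity.* We use Brockett's condition [13], [18, Ch. 11]: if a locally Lipschitz vector field on an open subset of Euclidean space has a locally asymptotically stable equilibrium, then its range contains a neighborhood of zero.

In local attitude coordinates $\vartheta$, the equation $\dot\vartheta=0$ is equivalent to $\omega=0$. So for small $\epsilon>0$ and every small $\tau\in\mathbb R^3$, some closed-loop state has $\omega=0$, $\dot v=\epsilon e_3$ and $J\dot\omega=\tau$. The lifts at that state satisfy

$$
\sum_if_i\tau_i=\tau,\qquad \Big|\sum_if_ia_i\Big|=W+m_a\epsilon .
$$

Varying $\tau$ gives (c1), and $\tau=0$ gives (c2).

*Sufficiency.* Apply (F1) to the vector in (c2) and scale it down. This gives a balanced $f^0$ with working components in $(0,K)$ and $|\sum_if_i^0a_i|=W$. Choose $R_0$ with $R_0\sum_if^0_ia_i=We_3$, and linearize (1) at this equilibrium.

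The state matrix is nilpotent. Its range contains all position and attitude directions and the horizontal velocity directions. The input variation $f^0$ supplies the vertical velocity direction. By (c1), the inputs also supply all angular velocity directions, modulo those already listed.

The Hautus test shows that the linearization is controllable. A stabilizing linear feedback, clipped to $\mathcal F_S$, is unclipped near the equilibrium and stabilizes (1) locally. $\square$

### B. Proof of Theorem 1 for Odd $n$

*1) The case $n=2m+1\ge2k+5$.* Take a twisted ring with $2m$ rotors and add a central rotor, numbered $0$, with $b_0=0$. For $\beta>0$, define auxiliary vectors $\tilde\tau_0=0$ and $\tilde\tau_i=(b_i,\sigma_i\beta d)$ for $i\ne0$. Lemma 3 applies to the $\tilde\tau_i$, since it holds for every value of $k_\mu$.

Let $|S|\le k$. If rotor $0$ works, then at least $m-k$ pairs are intact and rotor $0$ can run at lift $K$. Otherwise at least $m-k+1$ pairs are intact. In both cases the working $\tilde\tau_i$ positively span $\mathbb R^3$, and some $f\in\mathcal F_S$ satisfies

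$$
\sum_if_i\tilde\tau_i=0,\qquad \sum_if_i\ge\frac{(n-2k)K}{1+\tan\delta\cot\alpha}.
$$

Choose $\delta$ and $\beta$ so small that the last expression exceeds $W\sqrt{1+\beta^2}$. Dropping the third coordinate proves (ii).

For (i), set $a_0=e_3$, $r_0=0$ and, for $i\ne0$,

$$
a_i=\frac{(-\sigma_i\beta b_i/d,\ 1)}{\sqrt{1+\beta^2}},\qquad r_i=D\,a_i\times\tilde\tau_i .
$$

The lifts just found satisfy $e_3^T\sum_if_ia_i>W$. Since $a_i\perp\tilde\tau_i$, the true torques satisfy

$$
\tau_i/D=\tilde\tau_i+\sigma_ik_\mu a_i/D\ \longrightarrow\ \tilde\tau_i\qquad(D\to\infty).
$$

There are finitely many sets $S$. By (F1) and (F2), conditions (c1) and (c2) hold for all of them when $D$ is large.

*2) The case $n=2k+3$ in (ii).* Here $3K>W$. Take pairwise independent vectors $c_0,\dots,c_k,c_*\in\mathbb R^2$. Use $k+1$ pairs of rotors with $b_j^\pm=\pm c_j-\epsilon c_*$, and one more rotor with $b_*=2\epsilon c_*$.

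If the last rotor works, then some pair is intact. These three vectors span $\mathbb R^2$ and sum to zero, so they positively span and can carry $3K$.

If the last rotor has failed, then two pairs are intact. At $\epsilon=0$ these four vectors positively span and are balanced by lifts $0.9K$. By (F2), for small $\epsilon>0$ they still positively span and can carry more than $3K$. $\square$

### C. Proof of Theorem 2

*1) Fatal sets of a twisted ring with $K\ge W/2$.* The points $z_i=\sigma_ib_i$ are distinct and alternate in type around a circle, and $\tau_i=\sigma_i(z_i,k_\mu)$. In particular, any three of the $\tau_i$ are independent. Read the types of the working points in cyclic order.

If the type changes at most twice, some affine function is positive at the working P points and negative at the working N points. Then (c1) fails.

If the type changes at least four times, a chord joining two working P points crosses a chord joining two working N points. Use as lifts the barycentric coordinates of the crossing on each chord, multiplied by $W/2$. These four lifts are balanced, lie in $(0,W/2)$ and sum to $W$. So (c1) holds, and scaling the lifts up slightly gives (c2).

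There are $2\binom ms$ sets of size $s$ with no change of type. A set with two changes consists of a P block and an N block. Choose the first point of each block in counterclockwise order, in $m^2$ ways. The other $s-2$ points are chosen freely among

- the P points on the open arc from the first P point to the first N point, and
- the N points on the complementary open arc.

The first arc contains equally many points of each type, so there are $m-1$ candidates in all. The number of fatal sets is therefore (9).

*2) Arbitrary vehicles.* We may assume that $\tau_1,\dots,\tau_n$ positively span $\mathbb R^3$, since otherwise every set is fatal. Define

$$
Q=\Big\{f\ge0:\ \sum_if_i\tau_i=0,\ \sum_if_i=1\Big\}.
$$

Let $I$ be a positively spanning set of $s$ rotors, and let $Q_I$ be the face of $Q$ on which $f_i=0$ for $i\notin I$. This face contains a point that is positive on $I$, and the four equations are independent on $\mathbb R^I$. So $Q_I$ has dimension $s-4$ and determines $I$.

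In particular, $Q$ has dimension $n-4$, and it has at most $n$ facets. By (c1), the number of sets of size $s$ that are not fatal is zero for $s<4$. For $s\ge4$ it is at most the number of $(s-4)$-dimensional faces of $Q$.

The dual form of the upper bound theorem [11] states the following. Among $D$-dimensional polytopes with at most $n$ facets, the number of faces of each dimension is maximized by any simple polytope with $n$ facets in which every $\lfloor D/2\rfloor$ facets meet.

For a twisted ring, any three torques are independent, so the support of every point of $Q$ positively spans. By part 1, the nonempty faces of $Q$ then correspond exactly to the sets that are not fatal. By Lemma 3, any $m-2$ failures preserve (c1). Hence $Q$ has $n$ facets, and every $m-2=(n-4)/2$ of them meet. Each vertex has support of size four and so lies on exactly $n-4$ facets, which makes $Q$ simple.

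Thus the twisted ring has the fewest fatal sets of each size, which proves (9). To obtain (10), multiply (9) by $(1-q)^sq^{n-s}$, sum over $s\ge1$, and add $q^n$ for the empty set. $\square$

### D. Proof of Theorem 3

Write $n=2m$. In a $k$-tolerant ring, each spin group has at least $k+2$ rotors. Otherwise at most $k$ failures leave at most one rotor in a group, say a P rotor at $b_*$. (If none is left, take any $b_*$ of norm $d$.) The vector $(b_*,-d^2/k_\mu)$ then has nonnegative inner product with every working $\tau_i$, contrary to (c1).

With total lift $W$ and zero yaw torque, each group carries $W/2$. For a unit vector $y\in\mathbb R^2$, let $c_1\ge c_2$ be the two largest values of $y^Tb_i/d$ among the working rotors of a group. The torque along $y$ is largest when the best rotor carries $\min\{K,W/2\}$ and the second best carries the rest. In units of $Wd/2$, the group then contributes

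$$
\frac{1+\gamma}{2}\,c_1+\frac{1-\gamma}{2}\,c_2, \tag{15}
$$

where $\gamma=1$ in part (ii). The attainable torques form a convex set containing zero. So $2\rho/(Wd)$ is the minimum, over $y$ and $S$, of the sum of the two contributions.

*1) Upper bound in (i).* Each group has exactly $m=k+2$ rotors. In each group, the half-angles between cyclically consecutive rotors sum to $\pi$. Let $\varphi\le\alpha$ be the smallest half-angle occurring in either group.

Keep the two rotors that form it, fail the other $k$ rotors of their group, and take $y$ opposite to their bisector. This group contributes $-\cos\varphi$.

In the other group, the two best rotors $b,b'$ can be taken to be consecutive. Their half-angle $\varphi'$ lies in $[\varphi,\pi-\varphi]$. By (15), this group contributes at most

$$
\frac1d\Big|\frac{1+\gamma}2\,b+\frac{1-\gamma}2\,b'\Big|=\Gamma(\varphi')\le\Gamma(\varphi),\qquad \Gamma(\varphi):=\sqrt{\cos^2\varphi+\gamma^2\sin^2\varphi}. \tag{16}
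$$

The function

$$
\Gamma(\varphi)-\cos\varphi=\frac{\gamma^2\sin^2\varphi}{\Gamma(\varphi)+\cos\varphi}
$$

is strictly increasing on $[0,\pi/2]$. Hence $\rho$ is at most the value in (11).

Equality forces $\varphi=\alpha$, so both groups are regular $m$-gons. It also forces the vector in (16) to point along $y$. That vector makes the angle $\arctan(\gamma\tan\alpha)$ with the bisector of $b$ and $b'$. So one polygon is the negative of the other, turned through this angle. This is the layout (3) with (12), or its mirror image.

*2) Attainment in (i).* The twist (12) lies in $(0,\alpha/2]$, and $\tan\delta\cot\alpha<\tan2\delta\cot\alpha=\gamma$. So the ring is $k$-tolerant by (8).

After at most $k$ failures, two pairs are intact. Use (5) with $c=W/4$, which is admissible for $|x_1|,|x_2|\le\gamma$. Each coefficient $x_i+\zeta$ in (6) then covers $[-(\gamma-\zeta),\gamma-\zeta]$. Since $u_+$ and $u_-$ make the angle $2\delta$, the attainable torques contain the centered disc of radius

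$$
\frac{Wd}2\,(\gamma-\zeta)\sin\varphi\sin2\delta=\frac{Wd}2\big(\gamma\sin\varphi\sin2\delta-\cos\varphi\,(1-\cos2\delta)\big).
$$

This radius increases with $\varphi\in[\alpha,\pi/2]$. By (12), its value at $\varphi=\alpha$ is (11).

*3) Upper bound in (ii).* The smaller group has $m'\le m$ rotors. Its arcs spanning $k+1$ consecutive gaps have mean angle $2\pi(k+1)/m'$. So one of them has half-angle in $[(k+1)\alpha,\pi]$.

Fail the $k$ inner rotors of that arc and point $y$ at its midpoint. This group contributes at most $\cos((k+1)\alpha)$, and the other contributes at most $1$. This gives the upper bound in (13).

*4) Attainment in (ii).* In both layouts, each group is a regular $m$-gon. Let $t\in[0,\alpha]$ be the angle from $y$ to the nearest P rotor. In increasing order, the angles from $y$ to the P rotors are

$$
j\alpha+t\quad(j\text{ even}),\qquad j\alpha+\alpha-t\quad(j\text{ odd}),\qquad j=0,\dots,m-1 .
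$$

The same holds for the N rotors, with $\alpha-t$ in place of $t$ in the alternating layout and with $t$ unchanged in the coaxial layout.

It suffices to consider $k_1$ failed P rotors and $k_2$ failed N rotors with $k_1+k_2=k$. The nearest working rotors are at angles at most $\chi_1$ and $\chi_2$, the entries $j=k_1$ and $j=k_2$ of the two lists. With the layout chosen according to the parity of $k$, we have $\chi_1+\chi_2=(k+1)\alpha<\pi$. Hence

$$
\cos\chi_1+\cos\chi_2=2\cos\frac{(k+1)\alpha}2\cos\frac{\chi_1-\chi_2}2\ge2\cos^2\frac{(k+1)\alpha}2 ,
$$

which gives (13).

It remains to check that these layouts are $k$-tolerant. The last inequality puts zero in the interior of the sum of the convex hulls of the two working groups. So zero is a sum of relative interior points of these hulls. This gives positive balanced lifts with total $W$, each below $W/2$ because each group keeps at least two rotors. The working torques span $\mathbb R^3$, since they produce a roll–pitch disc and $k_\mu\ne0$. Thus (c1) and (c2) hold. $\square$

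### E. Proof of Theorem 4

Put $\Phi_\eta(\lambda)=K\sum_i\eta_i\log(1+\exp(h_i^T\lambda))$. Under (14),

$$
F=\nabla\Phi_\eta(\lambda),\qquad \epsilon\dot\lambda=F_c(x)-F .
$$

For $\eta\in E$, the vectors $h_i$ with $\eta_i>0$ span $\mathbb R^4$, so $\nabla^2\Phi_\eta$ is positive definite. Moreover,

$$
\Phi_\eta(\lambda)\ge K\sum_i\eta_i\max(h_i^T\lambda,0)=\max_{F\in Z_\eta}\lambda^TF. \tag{17}
$$

By compactness, there is $r>0$ such that $F_c(x)\in\operatorname{int}Z_\eta$ for $|x|\le r$ and $\eta\in E$. By (17), the strictly convex function $\Phi_\eta(\lambda)-\lambda^TF_c(x)$ is then coercive. Let $\Lambda(x,\eta)$ be its unique minimizer. By the implicit function theorem, $\Lambda$ and $\partial_x\Lambda$ are continuous, and hence bounded on this compact set.

Put $\xi=\lambda-\Lambda(x,\eta)$ and $e=F-F_c(x)$. Below, $c$ and $C$ denote positive constants independent of $\eta$ and $\epsilon$. After decreasing $r$, a quadratic Lyapunov function $V$ of the nominal linearization satisfies

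$$
\dot V\le-|x|^2+C|x||e|\qquad(|x|\le r).
$$

Choose $V_0>0$ with $\{V\le2V_0\}\subset\{|x|<r\}$, and let $X=\{V<V_0\}$.

Given $\mathcal L$, choose $\ell$ with $|\xi(0)|<\ell$ for all the initial data in the theorem. On the region $|x|\le r$, $|\xi|\le\ell$, we have

$$
\xi^Te\ge c|\xi|^2,\qquad |e|\le C|\xi|,\qquad |\dot x|\le C(|x|+|\xi|).
$$

Therefore

$$
\frac{d}{dt}|\xi|^2\le-\frac{2c}{\epsilon}|\xi|^2+C|\xi|(|x|+|\xi|).
$$

For small $\epsilon$, the right side is negative when $|\xi|=\ell$. Also, $U=V+\sqrt\epsilon\,|\xi|^2$ satisfies

$$
U(0)<2V_0,\qquad \dot U\le-\tfrac12|x|^2-|\xi|^2 .
$$

So the solution never leaves the region, and $U$ decays exponentially. This proves convergence and local exponential stability.

Finally, the set $\{\eta\in[0,1]^n:\sum_i(1-\eta_i)\le k\}$ is the convex hull of the patterns with at most $k$ complete failures. For a $k$-tolerant vehicle, the support function in (17) exceeds $\lambda^TG$ at each of these patterns for every $\lambda\ne0$. It is linear in $\eta$, so the same holds on their convex hull. Hence $G\in\operatorname{int}Z_\eta$ there. $\square$
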